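# The limits of memory in Newton and tensor methods for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** unconstrained optimization, Newton's method, memory, evaluation complexity, lower bounds

## Abstract

We ask how much a Newton-type method for nonconvex minimization can gain by remembering its past iterations. We allow unlimited memory, unlimited computation and randomization, and count the evaluations of the objective and its first $q\ge2$ derivatives needed to bring the gradient norm below $\epsilon$. The worst case is taken over all dimensions, and over all functions with a bounded initial optimality gap whose first $p$ derivatives have bounded Lipschitz constants. We prove that this number has exact order $\epsilon^{-4/3}$ when $q=2$ and $p\ge3$, and exact order $\epsilon^{-(q+1)/q}$ when $p\ge q\ge3$. Thus memory cannot turn further smoothness into a better exponent. The main contribution is the lower bound. It holds in dimension polynomial in $1/\epsilon$ for deterministic methods and for randomized methods with $q=2$, and in exponentially large dimension for randomized methods with $q\ge3$.

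## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbf R^n}f(x),$$

where $f$ is smooth and possibly nonconvex, and with the cost of finding an *$\epsilon$-critical* point, that is, a point where $\|\nabla f(x)\|\le\epsilon$. Newton's method builds its model of $f$ from derivatives at the current iterate alone. Gould, Lucidi, Roma and Toint (1998) argued that this makes it short-sighted, and proposed to average the current Taylor model with the earlier ones. They proved global convergence and reported encouraging experiments. This leaves open how much can be gained from the past, by averaging or by any other device.

There is a definite reason to hope for a gain. If $f$ is very smooth, past Hessians contain information on derivatives of order three and higher, and these derivatives are valuable. With a Lipschitz Hessian, cubic regularization needs $O(\epsilon^{-3/2})$ evaluations (Nesterov and Polyak, 2006), which is sharp (Cartis, Gould and Toint, 2010). With a Lipschitz $p$-th derivative, a method that evaluates $p$ derivatives needs only $O(\epsilon^{-(p+1)/p})$ (Birgin et al., 2017). Cartis, Jerad and Welzel (2025) study methods that approximate the highest derivative by secant updates. If constants may depend on $n$, the exponent $(p+1)/p$ can even be reached with function values or gradients alone (Zhou, Sugiyama and Suzuki, 2026).

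For gradient methods, memory also pays independently of the dimension. Acceleration improves $\epsilon^{-2}$ to $\epsilon^{-7/4}$ for $p=2$ and to $\epsilon^{-5/3}$ for $p\ge3$, up to logarithms (Carmon, Duchi, Hinder and Sidford, 2017). The lower bounds of Carmon et al. (2021) were recently raised to these exponents by Zhou (2026), and the bound for $p\ge3$ was extended to randomized methods by Zhang et al. (2026).

For methods that evaluate Hessians or higher derivatives, the best lower bound known to us is $\epsilon^{-(p+1)/p}$ (Carmon et al., 2020). Its exponent tends to one as $p$ grows. It therefore allows the possibility that Newton's method with memory is as fast as a tensor method of any order.

We show that this is not so, and determine the dimension-independent complexity for every $q\ge2$ and $p\ge\max[q,3]$. Table 1.1 gives the resulting picture.

| Derivatives evaluated | $p=q$ | $p=q+1$ | $p\ge q+2$ |
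|---|---|---|---|
| $q=1$ (up to logarithms) | $2$ | $7/4$ | $5/3$ |
| $q=2$ | $3/2$ | $4/3$ | $\mathbf{4/3}$ |
| $q\ge3$ | $(q+1)/q$ | $\mathbf{(q+1)/q}$ | $\mathbf{(q+1)/q}$ |

*Table 1.1: The optimal exponent of $1/\epsilon$ when $q$ derivatives are evaluated and the first $p$ are Lipschitz. The lower bounds in bold are new.*

For $q\ge3$, a memoryless method is therefore optimal in order, however smooth the objective. For $q=2$, one additional order of smoothness can be exploited and no more. Moreover, when $p\ge3$, evaluating third derivatives does not improve the exponent obtained with Hessians.

Like Carmon et al. (2020), we use a chain of hidden directions that the algorithm must discover one at a time. Their links are flat near the origin, so their higher derivatives blow up when the chain is scaled down. Our links are polynomials, which raises two difficulties. First, a polynomial chain tends to have critical points at which the chain dies out early. We exclude these by making all links push in the same direction, using auxiliary variables to reproduce an odd power within a polynomial of the required degree. Second, an exact derivative at one random point can expose all the links at once. We prevent this by adding a small random polynomial. Random hidden directions go back to Woodworth and Srebro (2016), and our use of a Gaussian mask follows the idea of Simchowitz, El Alaoui and Recht (2018) for eigenvector computations.

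Section 2 defines the algorithms and states the results. The lower bound is proved in Section 3 and the matching upper bound in Section 4. Section 5 contains some conclusions.

## 2 Algorithms with memory

We write $\|\cdot\|$ for the Euclidean norm and for the induced norm on multilinear forms. Let $\mathcal F_p(n)$ be the set of $p$ times differentiable functions on $\mathbf R^n$ that satisfy the following assumptions.

**AS0:** $f(0)-\inf f\le1$.

**AS1:** For $j=1,\dots,p$, the derivative $\nabla^jf$ is Lipschitz continuous on $\mathbf R^n$ with constant $1$.

Other fixed positive bounds would change only the constants in our results, as one sees by multiplying $f$ by a constant.

An *algorithm of order $q$* draws a random seed and generates points $x_1,x_2,\dots$. Each $x_t$ is a measurable function of the seed and of

$$f(x_s),\ \nabla f(x_s),\ \dots,\ \nabla^qf(x_s)\qquad(s<t).$$

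The algorithm may depend on $n$, $p$ and $\epsilon$, and is *deterministic* if it ignores the seed. Trial points and the final output are counted among the $x_t$. The method of Gould et al. (1998) has order two, whatever its weights, linesearch and Hessian modification. Throughout, $q\ge2$ and

$$D=\max[q+1,4].$$

**Theorem 2.1** *Let $p\ge q$. For all sufficiently small $\epsilon$ there is an integer $N=\Theta(\epsilon^{-D/(D-1)})$ with the following properties.*

1. *In some dimension $n=O(N^2)$, for every deterministic algorithm of order $q$ there is an infinitely differentiable $f\in\mathcal F_p(n)$ for which none of $x_1,\dots,x_{N-1}$ is $\epsilon$-critical.*
2. *In some dimension $n$, for every randomized algorithm of order $q$ there is an infinitely differentiable $f\in\mathcal F_p(n)$ for which the probability that one of $x_1,\dots,x_{N-1}$ is $\epsilon$-critical is at most $1/4$. One may take $n=O(N^{15})$ if $q=2$, and $\log n=O(N\log N)$ if $q\ge3$.*

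*All implied constants depend only on $p$ and $q$.*

**Theorem 2.2** *Let $p\ge D-1$ and $0<\epsilon\le1$. There is a deterministic algorithm of order $q$ that finds an $\epsilon$-critical point of every $f\in\mathcal F_p(n)$ in $O(\epsilon^{-D/(D-1)})$ evaluations, with a constant depending only on $q$.*

## 3 The lower bound

The letters $c$ and $C$ denote positive constants, which may change from line to line. They never depend on $\epsilon$, on the algorithm, or on the parameters $r$, $m$ and $N$ below.

### 3.1 A hard objective function

We first need a product that behaves like the outer product but takes values in a space of proportional dimension.

**Lemma 3.1** *Let $\tau\in(0,\frac12]$. For all large $m$ there are $m'\le C(\tau)m$ and a symmetric bilinear map $\odot:\mathbf R^m\times\mathbf R^m\to\mathbf R^{m'}$ such that*

$$\|z\odot w\|\le\tfrac32\|z\|\|w\|,\qquad\|z\odot z\|\ge\tfrac12\|z\|^2,\tag{3.1}$$

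$$|\langle z\odot z,w\odot w'\rangle-\langle z,w\rangle\langle z,w'\rangle|\le\tau\|z\|^2\|w\|\|w'\|.\tag{3.2}$$

*Moreover, if $u$ is uniform on the unit sphere of $\mathbf R^m$, and $X$ is the inner product of $u$ or of $u\odot u$ with a fixed vector of norm at most one, then*

$$\mathsf E\exp(cmX^2)\le2.\tag{3.3}$$

**Proof.** Let $A:\mathbf R^{m\times m}\to\mathbf R^{m'}$ have independent $N(0,1/m')$ entries. By Theorem 2.3 of Candès and Plan (2011), for a suitable $m'\le C(\tau)m$ and with probability tending to one,

$$(1-\tau)\|Y\|_F^2\le\|AY\|^2\le(1+\tau)\|Y\|_F^2$$

for all $Y$ of rank at most four. Markov's inequality gives $\|AI\|^2\le4m$ with probability at least $3/4$. Fix $A$ with both properties and set $z\odot w=\frac12A(zw^T+wz^T)$. Then (3.1) is immediate, and (3.2) follows by polarization.

The variable $X$ is a $3$-Lipschitz function of $u$. Its mean is at most $2/\sqrt m$ in absolute value, because $\mathsf E[u\odot u]=AI/m$. Concentration on the sphere (Ledoux, 2001) now gives (3.3). □

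Let $D'$ be the odd element of $\{D,D+1\}$ and $\ell$ the even element of $\{D-1,D\}$. Then

$$5\le D'<2\ell,\qquad\frac D{2\ell}\le\frac58.$$

We choose a homogeneous polynomial $V(a,b,a',b')$ of degree $D$ such that

$$V(a,a^2,a',a'^2)=(a+a')^{D'}.\tag{3.4}$$

For odd $D$, take $V=(a+a')^D$. For even $D$, expand $(a+a')^{D+1}$ and, in each monomial, replace one factor $a^2$ by $b$ or one factor $a'^2$ by $b'$.

Let $n=N(m+m')$, and split $x\in\mathbf R^n$ into blocks $x^j=(z_j,h_j)\in\mathbf R^m\times\mathbf R^{m'}$, $j=1,\dots,N$. The *hidden directions* are vectors $u_j$ and $v_j$ with

$$\|u_j\|=1,\qquad\|v_j-u_j\odot u_j\|\le\tau,\tag{3.5}$$

so that $\|v_j\|\le2$. We also regard them as vectors of $\mathbf R^n$ supported in block $j$. Given $r\in(0,1]$, put

$$a_j=\langle u_j,z_j\rangle,\qquad b_j=\langle v_j,h_j\rangle,\qquad a_0=b_0=r,$$

and define the *links*

$$P_j(x)=V(a_j,b_j,a_{j+1},b_{j+1})\qquad(j=0,\dots,N-1).$$

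Each block is confined by

$$W(z,h)=K\|rh-z\odot z\|^2+r^{D-\ell}\|h\|^\ell,$$

where $K\ge1$ is a constant. The first term ties $h$ to $z\odot z/r$, so that (3.4) becomes applicable. The second keeps $z$ of size $r$.

It remains to control the function far from the origin. Fix a smooth $\chi:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Fix a smooth nondecreasing $\gamma$ with $\gamma=0$ on $(-\infty,\frac12]$ and $\gamma'=1$ on $[1,\infty)$. Let $\psi(x)$ have blocks $\chi(\|x^j\|)x^j$, so that $\|\psi(x)\|\le2\sqrt N$. We set

$$F_0(x)=\sum_{j=1}^N\Big[\chi(\|x^j\|)W(x^j)+\Lambda\gamma(\|x^j\|)\Big]-\sum_{j=0}^{N-1}P_j(\psi(x)).\tag{3.6}$$

Each term depends on at most two consecutive blocks. Each has derivatives of every positive order bounded independently of $r$, $m$, $N$ and the hidden directions. We can therefore choose $\Lambda=\Lambda(D,K)$ to exceed by $2$ a bound on the gradient, with respect to any one block, of the sum of all terms not involving $\gamma$.

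### 3.2 Its approximate critical points

The next lemma shows that an approximate critical point must be aligned with every $u_j$.

**Lemma 3.2** *There are positive constants $K,\tau,\delta,\theta,M$, depending only on $D$, with the following property. If $r$ is sufficiently small and $\|\nabla F_0(x)\|\le2\delta r^{D-1}$, then*

$$\|x^j\|\le Mr\quad\text{and}\quad\langle u_j,z_j\rangle\ge\theta r\qquad(j=1,\dots,N).$$

**Proof.** Assume $\delta\le\frac12$. In this proof, the constants $C$ do not depend on $K$, $\tau$ or $\delta$.

If $\|x^j\|\ge1$, the choice of $\Lambda$ makes the radial derivative in block $j$ at least $2$, which is impossible. Hence $\|x^j\|<1$ for all $j$, and $\psi$ is the identity near $x$. Write $x^j=r(\xi_j,\eta_j)$, and divide the $a_j$ and $b_j$ by $r$, so that now $a_0=b_0=1$. In these variables $r^{-D}F_0$ becomes

$$\phi=\sum_{j=1}^Ne_j+\Gamma-\sum_{j=0}^{N-1}V(a_j,b_j,a_{j+1},b_{j+1}),$$

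where $\Gamma$ collects the terms in $\gamma$ and

$$e_j=Kr^{4-D}\|\rho_j\|^2+\|\eta_j\|^\ell,\qquad\rho_j=\eta_j-\xi_j\odot\xi_j.$$

We know that $\|\nabla\phi\|\le2\delta\le1$ and $\|\xi_j\|\le1/r$.

*The blocks are bounded.* Let $e=e_i$ be the largest $e_j$, and suppose that $e\ge1$. For every $j$ we have $\|\eta_j\|\le e^{1/\ell}$, and (3.1) gives

$$\|\xi_j\|^2\le2\|\eta_j\|+2\|\rho_j\|.\tag{3.7}$$

If $\|\rho_j\|\le\|\eta_j\|$, then $\|\xi_j\|^D\le2^De^{5/8}$. Otherwise

$$\|\xi_j\|^D\le r^{4-D}\|\xi_j\|^4\le16r^{4-D}\|\rho_j\|^2\le16e/K.$$

In both cases

$$\|\xi_j\|^D\le\beta e,\qquad\text{where }\ \beta=16/K+2^De^{-3/8}.$$

Thus $|a_j|\le(\beta e)^{1/D}$ and $|b_j|\le2e^{1/\ell}$, and these bounds also hold for $j=0$.

Differentiate $\phi$ in the direction $(\xi_i,2\eta_i)$ of block $i$. The derivative of $e_i$ is

$$4Kr^{4-D}\|\rho_i\|^2+2\ell\|\eta_i\|^\ell\ge4e,$$

and that of $\Gamma$ is nonnegative. Each monomial in the two adjacent links is multiplied by a number between $0$ and $D+1$. Such a monomial is at most $C\beta e$ in absolute value if $D$ is odd. If $D$ is even, it is at most $C\beta^{1-1/D}e$, because then $\ell=D$. If $\beta\le1$, the direction has norm at most $3e$, and we obtain

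$$4e\le C(\beta+\beta^{1-1/D})e+3e.$$

This is false when $\beta$ is below a constant that depends only on $D$. Consequently there are $K_0$ and $e_0$, depending only on $D$, such that $e\le e_0$ whenever $K\ge K_0$. Together with (3.7), this gives a constant $M=M(D)$ for which

$$\|(\xi_j,\eta_j)\|\le M,\qquad\|\rho_j\|\le(e_0/K)^{1/2}\qquad(j=1,\dots,N).\tag{3.8}$$

For $r<1/(2M)$, the function $\Gamma$ therefore vanishes near our point.

*All links push in the same direction.* Let $o$ stand for any quantity bounded in absolute value by $C(\tau+K^{-1/2})$. From (3.2), (3.5) and (3.8),

$$b_j=a_j^2+o,\qquad\|\eta_j\|^2=\|\xi_j\|^4+o.$$

Take a unit vector $w\in\mathbf R^m$, and differentiate in the direction $(w,2\xi_j\odot w)$ of block $j$. This direction has norm at most $1+3M$. The derivative of $\rho_j$ is exactly zero, so that of $e_j$ is

$$2\ell\|\eta_j\|^{\ell-2}\langle\eta_j,\xi_j\odot w\rangle=2\ell\|\xi_j\|^{2\ell-2}\langle\xi_j,w\rangle+o.$$

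The derivatives of $a_j$ and $b_j$ are $\langle u_j,w\rangle$ and $2a_j\langle u_j,w\rangle+o$. By (3.4), the derivative of the sum of the links is then $\lambda_j\langle u_j,w\rangle+o$, where

$$\lambda_j=D'(a_{j-1}+a_j)^{D'-1}+D'(a_j+a_{j+1})^{D'-1},$$

the second term being absent for $j=N$. Both terms are nonnegative, because $D'$ is odd. Since $w$ is arbitrary,

$$\Big\|2\ell\|\xi_j\|^{2\ell-2}\xi_j-\lambda_ju_j\Big\|\le\omega,\qquad\text{where }\ \omega=C(\tau+K^{-1/2}+\delta).\tag{3.9}$$

*The chain cannot die out.* As $2\ell>D'$, we can fix $\theta\in(0,1)$ with

$$2\ell(2\theta)^{2\ell-1}\le(\theta/2)^{D'-1}.$$

We then fix $K\ge K_0$, $\tau$ and $\delta$ so that $\omega\le(\theta/2)^{2\ell-1}$.

Suppose that $a_{j-1}\ge\theta$. Taking the inner product with $u_j$ in (3.9) gives

$$2\ell\|\xi_j\|^{2\ell-2}a_j\ge\lambda_j-\omega.\tag{3.10}$$

Since $\lambda_j\ge0$ and $\|\xi_j\|\ge|a_j|$, this excludes $a_j\le-\theta/2$. Hence $\lambda_j\ge5(\theta/2)^{D'-1}\ge5\omega$, and (3.9) yields

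$$\tfrac45\lambda_j\le2\ell\|\xi_j\|^{2\ell-1}\le\tfrac65\lambda_j.$$

The left inequality and the choice of $\theta$ show that $\|\xi_j\|\ge2\theta$. The right inequality and (3.10) show that $a_j\ge\frac23\|\xi_j\|\ge\theta$. Since $a_0=1$, induction completes the proof. □

These constants are fixed from now on. We next add the mask and normalize. For a tensor $G\in(\mathbf R^n)^{\otimes D}$, set

$$f(x)=\frac1L\Big[F_0(x)-\langle G,\psi(x)^{\otimes D}\rangle\Big].\tag{3.11}$$

**Lemma 3.3** *There are constants $L\ge1$ and $c_0>0$, depending only on $D$ and $p$, with the following property. Let $\epsilon$ be sufficiently small, and define $r$ and $N$ by*

$$\delta r^{D-1}=L\epsilon,\qquad N=\lfloor c_0r^{-D}\rfloor.\tag{3.12}$$

*If (3.5) holds and*

$$\|G\|\le r^DN^{-D/2},\tag{3.13}$$

*then $f\in\mathcal F_p(n)$, and every $\epsilon$-critical point $x$ of $f$ satisfies $\langle u_N,\psi(x)\rangle\ge\theta r$.*

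**Proof.** Consider a sum of functions of disjoint groups of variables. By Hölder's inequality, its derivative of order $j\ge2$ has norm at most the largest norm of the $j$-th derivatives of the summands. The function $F_0$ is the sum of three such sums: the block terms, the even links and the odd links. Its derivatives of orders $2,\dots,p+1$ are therefore bounded by a constant.

The derivatives of $\psi$ of each positive order are also bounded. By (3.13), the mask $\langle G,\psi(x)^{\otimes D}\rangle$ and its first $p+1$ derivatives are then bounded by $Cr^D$. This gives AS1 for a suitable $L$.

For small $r$, the gradient of the mask has norm at most $\delta r^{D-1}$. Lemma 3.2 thus applies at every $\epsilon$-critical point of $f$. At such a point $\psi(x)=x$, which proves the last assertion.

Finally, $f$ is coercive, so it has a global minimizer. Lemma 3.2 applies there, and shows that each link is at most $Cr^D$. Since $W$ and $\gamma$ are nonnegative, $\inf f\ge-CNr^D$. Also $f(0)=-r^D/L<0$. Hence AS0 holds if $c_0$ is small enough. □

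Note that (3.12) gives $N=\Theta(\epsilon^{-D/(D-1)})$. In the rest of this section we write $y_t=\psi(x_t)$.

### 3.3 Deterministic algorithms

**Proof of Theorem 2.1, part 1.** Take $G=0$, and choose any $u_1,v_1$ satisfying (3.5). After the algorithm has produced $x_t$, with $t<N$, we choose $u_{t+1}$ and $v_{t+1}$ orthogonal to $y_1,\dots,y_t$ and satisfying (3.5).

This is possible with $m=O(N)$. Consider the span of the $z$-parts and the span of the $h$-parts of block $t+1$ of $y_1,\dots,y_t$. Each has dimension at most $N$. By (3.3), there is a unit vector $u$ such that the projections of $u$ and $u\odot u$ on these spans have norm at most $C\sqrt{N/m}$. Subtract these projections and normalize the first vector. The resulting pair satisfies (3.5) when $m/N$ is a large enough constant.

We answer the $t$-th evaluation using $f$ with the links $P_j$, $j>t$, omitted. These answers agree with the final function. Indeed, for $j>t$, the link $P_j$ is a homogeneous polynomial of degree $D$ in four linear forms that all vanish at $y_t$. Since $D>q$, the function $P_j\circ\psi$ and its first $q$ derivatives vanish at $x_t$.

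We have $\langle u_N,y_t\rangle=0$ for all $t<N$, so no such $x_t$ is $\epsilon$-critical, by Lemma 3.3. The dimension is $N(m+m')=O(N^2)$. □

### 3.4 Randomized algorithms

We now choose the $u_j$ independently and uniformly on the unit sphere, and set $v_j=u_j\odot u_j$. Independently, we give $G$ independent $N(0,\sigma^2)$ entries. With probability at least $9/10$, one has $\|G\|\le C\sigma\sqrt n$ (Tomioka and Suzuki, 2014). We can therefore fix $\sigma$ so that (3.13) holds with probability at least $9/10$ and, since $n\le CNm$ and $r^D\ge c/N$,

$$\sigma^2m\ge cN^{-D-3}.\tag{3.14}$$

For $j\ge1$, write $P_j(y)=\langle S_j,y^{\otimes D}\rangle$. The tensor $S_j$ is a fixed linear combination of products of $D$ vectors from $\{u_j,v_j,u_{j+1},v_{j+1}\}$. Put

$$S=S_1+\dots+S_{N-1},\qquad\nu=D-q.$$

Thus $\nu=2$ if $q=2$, and $\nu=1$ otherwise.

Let $\pi_t$ be the orthogonal projector on $X_t=\operatorname{span}\{y_1,\dots,y_t\}$. Let $\Pi_t$ be the orthogonal projector on the span of all product tensors having at least $\nu$ factors in $X_t$, with $\Pi_0=0$. The ranges of the $\Pi_t$ increase with $t$. A derivative of order at most $q$ of $y\mapsto\langle S+G,y^{\otimes D}\rangle$ at $y_t$ involves only product tensors with at least $\nu$ factors equal to $y_t$. The $t$-th answer is therefore a fixed measurable function of $x_t$, $u_1$ and $\Pi_t(S+G)$. We may thus regard the algorithm as driven by its seed, by $u_1$, and by the increments

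$$Z_t=(\Pi_t-\Pi_{t-1})(S+G).$$

We measure the overlap of the first $t$ points with the later directions by

$$O_t=\sum_{j=t+1}^N\big(\|\pi_tu_j\|^2+\|\pi_tv_j\|^2\big).$$

**Lemma 3.4** *If $m\ge CN^{14}$ for $q=2$, or $m\ge N^{CN}$ for $q\ge3$, with $C$ large enough, then the event*

$$\mathcal B=\Big\{O_{N-1}\ge\frac{\theta^2r^2}{4N}\Big\}$$

*has probability at most $1/10$.*

**Proof.** Let $\mathsf P$ be the joint law of the seed, the $u_j$ and the $Z_t$. Condition on the seed, all the $u_j$, and $Z_1,\dots,Z_{t-1}$. Then $\Pi_t$ is determined. By induction on $t$, the component of $G$ orthogonal to the range of $\Pi_{t-1}$ is still a centred Gaussian with variance $\sigma^2$ in each direction. Hence $Z_t$ is conditionally Gaussian, with mean $(\Pi_t-\Pi_{t-1})S$ and covariance $\sigma^2(\Pi_t-\Pi_{t-1})$.

Define a second law $\mathsf Q$ in the same way, except that the conditional mean of $Z_t$ is

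$$(\Pi_t-\Pi_{t-1})(S_1+\dots+S_t).$$

The answers given to the algorithm are computed from the increments by the same rule as before. Under $\mathsf Q$, the increments $Z_1,\dots,Z_{t-1}$ depend only on the seed, on $u_1,\dots,u_t$ and on independent noise. So $X_t$ is independent of $u_{t+1},\dots,u_N$.

In an orthonormal basis of $X_t$, the variable $O_t$ is a sum of at most $2N^2$ squares of the kind appearing in (3.3). Jensen's inequality gives

$$\mathsf E_{\mathsf Q}\exp(cmO_t/N^2)\le2.\tag{3.15}$$

We now bound the difference between the two conditional means. Splitting each factor along $X_t$ and its orthogonal complement, we have

$$\|\Pi_t(w_1\otimes\dots\otimes w_D)\|_F^2=\sum_{|I|\ge\nu}\ \prod_{i\in I}\|\pi_tw_i\|^2\prod_{i\notin I}\|w_i-\pi_tw_i\|^2,$$

where $I$ ranges over subsets of $\{1,\dots,D\}$. Every factor $w$ occurring in $S_j$, $j>t$, satisfies $\|w\|\le2$ and $\|\pi_tw\|^2\le O_t$. Therefore

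$$\Big\|(\Pi_t-\Pi_{t-1})\sum_{j>t}S_j\Big\|_F^2\le CN^2O_t^\nu.$$

It follows that the relative entropy between the two conditional laws of $Z_t$, taken in either order, is at most

$$CN^2O_t^\nu/\sigma^2.\tag{3.16}$$

Below we use the chain rule for relative entropy, Pinsker's inequality, and the variational inequality

$$\mathsf E_{\mathsf P}Y\le\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)+\log\mathsf E_{\mathsf Q}\exp(Y)$$

(see Boucheron, Lugosi and Massart, 2013, Chapter 4).

Suppose first that $q=2$, so that $\nu=2$ and $D=4$. By (3.15), $\mathsf E_{\mathsf Q}O_t^2\le CN^4/m^2$. The chain rule, (3.16) and (3.14) give

$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le\frac{CN^7}{\sigma^2m^2}\le\frac{CN^{14}}m.$$

Since $r^{-2}\le CN$, Markov's inequality and (3.15) give $\mathsf Q(\mathcal B)\le CN^4/m$. By Pinsker's inequality,

$$\mathsf P(\mathcal B)\le CN^4/m+C(N^{14}/m)^{1/2},$$

which proves the claim in this case.

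Suppose now that $q\ge3$, so that $\nu=1$. Let $J_t$ be the relative entropy of $\mathsf P$ with respect to $\mathsf Q$, both restricted to the seed, all the $u_j$, and $Z_1,\dots,Z_t$. Then $J_0=0$. Since $O_t$ does not depend on $Z_t$ or on later increments, the variational inequality and (3.15) yield

$$\mathsf E_{\mathsf P}O_t\le CN^2(1+J_{t-1})/m.$$

Combining this with the chain rule, (3.16) and (3.14), we obtain

$$1+J_t\le\Big(1+\frac{CN^4}{\sigma^2m}\Big)(1+J_{t-1})\le CN^{D+7}(1+J_{t-1}).$$

Hence $\mathsf E_{\mathsf P}O_{N-1}\le N^{C_1N}/m$ for a constant $C_1$, and Markov's inequality finishes the proof. □

**Proof of Theorem 2.1, part 2.** Choose $m$ as in Lemma 3.4. Since $n\le CNm$, this gives the stated dimensions.

Suppose that (3.13) holds and that $x_t$ is $\epsilon$-critical for some $t<N$. Lemma 3.3 gives $\langle u_N,y_t\rangle\ge\theta r$. Since $y_t\in X_{N-1}$ and $\|y_t\|\le2\sqrt N$, the event $\mathcal B$ occurs.

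Conditionally on (3.13), the function $f$ belongs to $\mathcal F_p(n)$, and the algorithm therefore succeeds with probability at most $(1/10)/(9/10)<1/4$. As $f$ is independent of the seed, the same bound holds for at least one fixed $f\in\mathcal F_p(n)$. □

## 4 Algorithms that attain the bound

For $q\ge3$, Theorem 2.2 is due to Birgin et al. (2017), and no memory is needed. Indeed, let the step $s$ from $x$ globally minimize the sum of $\|s\|^{q+1}$ and the Taylor polynomial of degree $q$. Then AS1 gives

$$f(x+s)\le f(x)-\tfrac12\|s\|^{q+1},\qquad\|\nabla f(x+s)\|\le(q+2)\|s\|^q,$$

and the bound follows from AS0.

For completeness, we give a short argument for $q=2$. It relies on the fact that a large third derivative provides descent in one of two opposite directions. Related uses of third-order smoothness appear in Carmon et al. (2017) and, for convex problems, in Nesterov (2021).

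**Newton algorithm with restarts**

**Step 0:** Set $r=\epsilon^{1/3}$, $\alpha=10^{-3}$ and $x=0$.

**Step 1:** If $\nabla^2f(x)$ has a unit eigenvector $w$ with eigenvalue below $-r^2$, replace $x$ by the better of $x\pm rw$ and repeat Step 1. Otherwise define

$$R=r^2\big(\nabla^2f(x)+2r^2I\big)^{-1/2},\qquad\phi(s)=r^{-4}\big[f(x+Rs)-f(x)+r^2\|Rs\|^2\big].$$

**Step 2:** If $\|\nabla\phi(0)\|>\alpha$, let $w=-\nabla\phi(0)/\|\nabla\phi(0)\|$. Let $s$ minimize $\phi$ over $\{\frac12\alpha w,-2\alpha w\}$, and go to Step 5.

**Step 3:** Set $s_0=0$, and write $g_j=\nabla\phi(s_j)$ and $H_j=\nabla^2\phi(s_j)$. For $j=0,1,\dots$, terminate with $x+Rs_j$ if $\|g_j\|\le r/4$. Otherwise set $d_j=-H_j^{-1}g_j$ and $s_{j+1}=s_j+d_j$, and go to Step 4 unless

$$\|H_{j+1}-H_j\|\le\tfrac18(3/4)^j.\tag{4.1}$$

**Step 4:** Let $a=d_j/\|d_j\|$, and let $w$ be a unit eigenvector of $H_{j+1}-H_j$ for an eigenvalue of largest modulus. Let $s$ minimize $\phi$ over the six points $\pm a$, $\pm\frac12(a+w)$, $\pm\frac12(a-w)$.

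**Step 5:** Replace $x$ by $x+Rs$, discard all other information, and return to Step 1.

**End of algorithm**

**Proof of Theorem 2.2 for $q=2$.** The error of the cubic Taylor polynomial of $f$ at a step $s$ is at most $\|s\|^4/24$. Averaging over the two signs shows that a move in Step 1 decreases $f$ by at least $r^4/3$.

If there is no such move, then $\|R\|\le r$ and $\|R^{-1}\|\le\sqrt3/r^2$. Moreover $\phi(0)=0$, $\nabla^2\phi(0)=I$, and $\nabla^3\phi$ is $1$-Lipschitz. We also have

$$f(x+Rs)\le f(x)+r^4\phi(s),\qquad\|\nabla f(x+Rs)\|\le\sqrt3r^2\|\nabla\phi(s)\|+2r^3\|s\|.\tag{4.2}$$

Write $T=\nabla^3\phi(0)$, and abbreviate $T[s,s,s]$ to $T[s]^3$.

In Step 2, put $t=\alpha/2$ and $g=\|\nabla\phi(0)\|>2t$. If $t^3T[w]^3/6\le tg/4$, then

$$\phi(tw)\le-\tfrac34tg+t^2\le-\tfrac12t^2.$$

Otherwise $\phi(-4tw)\le-12tg+9t^2\le-\frac12t^2$. In both cases $f$ decreases by at least $\alpha^2r^4/8$.

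In Step 3, we claim that $\|H_j-I\|\le\frac12$ and $\|g_j\|\le\alpha2^{-j}$ as long as all earlier tests (4.1) have held. The first bound follows by summing (4.1). Assume the second up to index $j$. Then $\|d_j\|\le2\|g_j\|\le2\alpha2^{-j}$, and the segment $[s_j,s_{j+1}]$ lies in the ball of radius $4\alpha$ about the origin. Hence

$$\|H_{j+1}-H_j-T[d_j]\|\le4\alpha\|d_j\|,\qquad\|g_{j+1}-\tfrac12T[d_j,d_j]\|\le2\alpha\|d_j\|^2.\tag{4.3}$$

If (4.1) holds at index $j$, these give $\|g_{j+1}\|\le(\frac18+16\alpha^2)\|g_j\|\le\frac12\|g_j\|$, which proves the claim. Step 3 thus lasts for $O(1+\log(1/\epsilon))$ iterations. If the algorithm terminates there, (4.2) shows that the point returned is $\epsilon$-critical.

If instead (4.1) fails at index $j$, then (4.3) gives

$$|T[a,w,w]|\ge\frac{(3/2)^j}{16\alpha}-4\alpha\ge60(3/2)^j.$$

The identity

$$8T[\tfrac12(a+w)]^3+8T[\tfrac12(a-w)]^3-2T[a]^3=6T[a,w,w]$$

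shows that one of the six points $s$ of Step 4 has $T[s]^3\le-20(3/2)^j$. As $\|s\|\le1$,

$$\phi(s)\le\alpha+\tfrac12+\tfrac1{24}-\tfrac{10}3(3/2)^j\le-(j+1).$$

So $O(j+1)$ evaluations have decreased $f$ by at least $(j+1)r^4$.

Every cycle but the last therefore decreases $f$ by at least a constant multiple of $r^4$ per evaluation. By AS0, the total number of evaluations is $O(r^{-4}+\log(1/\epsilon))=O(\epsilon^{-4/3})$. □

## 5 Conclusion and perspectives

We have determined the dimension-independent worst-case complexity of methods that evaluate $q\ge2$ derivatives and have unlimited memory, for objectives whose first $p\ge\max[q,3]$ derivatives are Lipschitz. For Newton-type methods it is of order $\epsilon^{-4/3}$, and it is attained by an algorithm that forgets its past at each restart. For tensor methods it is of order $\epsilon^{-(q+1)/q}$, and it is attained with no memory at all. No way of combining past Taylor models can improve these exponents, even with randomization.

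These results do not contradict the practical gains observed by Gould et al. (1998). They show that a better worst-case exponent must rely on a limited dimension or on structure beyond smoothness. It would be interesting to find the smallest dimension in which our bounds hold, and in particular whether polynomial dimension suffices for randomized methods with $q\ge3$. We have also not determined the optimal dependence on the individual Lipschitz constants.

## References

E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, **163**, 359–368, 2017.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, **57**(4), 2342–2359, 2011.

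Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *International Conference on Machine Learning*, 2017.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 71–120, 2020.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, **185**, 315–355, 2021.

C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, **20**(6), 2833–2852, 2010.

C. Cartis, S. Jerad and K. Welzel. On global rates for regularization methods based on secant derivative approximations. arXiv:2509.07580, 2025.

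N. I. M. Gould, S. Lucidi, M. Roma and Ph. L. Toint. A linesearch algorithm with memory for unconstrained optimization. Report 98/03, 1998.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

Yu. Nesterov. Superfast second-order methods for unconstrained convex optimization. *Journal of Optimization Theory and Applications*, **191**, 1–30, 2021.

Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, **108**, 177–205, 2006.

M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *ACM Symposium on Theory of Computing*, 2018.

R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 2016.

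H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

H. Zhou, M. Sugiyama and T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
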